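# A Short Proof of the Spectral Ranking Bound in the Dynamic Adversarial BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dynamic Adversarial Bradley-Terry-Luce (BTL) model, items are scored from pairwise comparisons while their true scores drift and an adversary alters part of the data. The main theorem of Oikonomou's thesis [Oik22] bounds the $\ell_2$ error of an algorithm that prunes the comparison graph by a linear program and returns the stationary distribution of a Markov chain. We give a short proof of that theorem, including the analysis of the pruning, which the thesis quotes from earlier work. One quadratic identity replaces eigenvector perturbation and matrix concentration, and one union bound gives all the expansion we need. For a fixed condition number, the proof also improves the corruption and drift terms by a factor of $n$.

**Keywords:** Ranking, BTL Model, Adversarial Corruption, Markov Chains, Random Graphs

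# 1 Introduction

## 1.1 Problem Formulation and Related Work

We want to score $n$ items when we see only comparisons between some pairs of them, as with match results or crowdsourced judgments. In the BTL model ([BT52], [Luc59]), item $i$ has an unknown weight $w_i^*>0$, and $j$ beats $i$ with probability $w_j^*/(w_i^*+w_j^*)$. The spectral method turns the outcomes into a Markov chain and estimates the weights by its stationary distribution. The closest analyses are these:

- [NOS17] introduces the method and bounds its $\ell_2$ error.
- [Che+19] removes a logarithmic factor from that bound, using an eigenvector perturbation theorem.
- [LMS26] and [YM26] give entrywise bounds on semi-random and general graphs. The argument of [YM26] uses level sets and depends on the graph only through its algebraic connectivity. Both papers assume truthful outcomes and constant weights.

**Dynamic BTL.** In [KT21] the weights change slowly, and the spectral method is applied to the data averaged over a time window.

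**Adversarial BTL.** In [Aga+20] an adversary alters a fraction of the comparisons at each vertex. A linear program (LP) over inconsistent cycles selects the edges to discard.

Oikonomou combines the two models and obtains an error bound for the combined algorithm ([Oik22]: Theorem 6.3.2). We know of no other proof of that result.

## 1.2 Contributions

1. We prove that theorem with absolute constants. The only results we quote are the scalar Chernoff and Hoeffding bounds, the size of a net of the sphere, and Cheeger's inequality.
2. The same proof gives a sharper bound under a weaker hypothesis (Theorem 3.4.1).
3. We show that drift can make the LP of [Oik22] infeasible, so that the algorithm has no output. Our bound covers every output it does produce, and doubling its tolerance until the LP is feasible handles the remaining runs.

## 1.3 Organization of the Paper

Section 2 proves one fact about Markov chains and one about random graphs. Section 3 describes the model and proves the theorem. Section 4 concludes.

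### Notation

All graphs are undirected, with vertex set $[n]$ and $n\ge2$. For a set $F$ of pairs, $F(u)$ is the set of pairs in $F$ containing $u$. The *algebraic connectivity* $\lambda(G)$ of $G=([n],E)$ is the largest $\lambda$ such that

$$\sum_{ij\in E}(f_i-f_j)^2\ge\lambda\sum_i(f_i-\bar f)^2\qquad\text{for all }\mathbf f\in\mathbb R^n,$$

where $\bar f$ is the average of the $f_i$. Adding edges cannot decrease it. We do not optimize constants.

# 2 Mathematical Tools

## 2.1 Markov Chains

Let the edges of $G=([n],E)$ carry weights $y_{ij}=1-y_{ji}\in[0,1]$. The *comparison chain* moves from $i$ to a neighbor $j$ with probability $y_{ij}/m$ and otherwise stays at $i$, where $m$ is any upper bound on the degrees. A probability vector $\widetilde{\boldsymbol\pi}$ is stationary exactly when

$$\sum_{j:\,ij\in E}(\widetilde\pi_iy_{ij}-\widetilde\pi_jy_{ji})=0\qquad\text{for all }i.\tag{2.1}$$

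The next proposition says that an approximate solution of (2.1) is close to the exact one.

**Proposition 2.1.1.** *Let $\boldsymbol\pi$ be a positive probability vector, let $b=\pi_{\max}/\pi_{\min}$, and let $0<\lambda\le\lambda(G)$. Define the residual*

$$r_i=\sum_{j:\,ij\in E}(\pi_iy_{ij}-\pi_jy_{ji}).$$

*If $|r_i|\le\lambda\pi_i/(2b)$ for all $i$, then the stationary distribution is unique and*

$$\|\widetilde{\boldsymbol\pi}-\boldsymbol\pi\|_2\le\frac{4b^{3/2}}{\lambda}\|\mathbf r\|_2 .$$

*Proof.* Put $f_i=\widetilde\pi_i/\pi_i$ and $\chi^2=\sum_i\pi_i(f_i-1)^2$. Let $q_{ij}=\pi_iy_{ij}$ on edges and $q_{ij}=0$ elsewhere. Multiplying (2.1) by $f_i$ and summing gives $\sum_{i,j}q_{ij}f_i^2=\sum_{i,j}q_{ij}f_if_j$. Since $\sum_ir_i=0$, it follows that

$$\sum_{i,j}q_{ij}(f_i-f_j)^2=\sum_{i,j}q_{ij}(f_j^2-f_i^2)=\sum_ir_i(1-f_i^2).\tag{2.2}$$

Every edge has $q_{ij}+q_{ji}\ge\pi_{\min}$, whatever its weight, because $y_{ij}+y_{ji}=1$. So the left side of (2.2) is at least

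$$\lambda\pi_{\min}\sum_i(f_i-\bar f)^2\ge\frac\lambda b\sum_i\pi_i(f_i-\bar f)^2\ge\frac\lambda b\chi^2,$$

where the last step uses $\sum_i\pi_if_i=1$. By $|1-f_i^2|\le2|f_i-1|+(f_i-1)^2$ and Cauchy-Schwarz, the right side is at most

$$\frac{2\|\mathbf r\|_2}{\sqrt{\pi_{\min}}}\,\chi+\frac{\lambda}{2b}\chi^2 .$$

Hence $\chi\le4b\|\mathbf r\|_2/(\lambda\sqrt{\pi_{\min}})$. The bound follows from $\|\widetilde{\boldsymbol\pi}-\boldsymbol\pi\|_2\le\sqrt{\pi_{\max}}\,\chi$.

We used only (2.1) and $\sum_i\widetilde\pi_i=1$. The solutions of these equations thus form a bounded affine space, which is a single point. □

## 2.2 Concentration Inequalities

**Theorem 2.2.1** (Chernoff, Hoeffding; see [Hoe63]). *Let $X$ be a sum of independent random variables $X_k$, and let $\mu=\mathbb E X$.*

1. *Suppose all $X_k\in[0,1]$. Then $\mathbb P[|X-\mu|>\rho\mu]\le2e^{-\rho^2\mu/3}$ for $0<\rho<1$. If $\mu\le za$ with $0<z\le1$, then $\mathbb P[X\ge a]\le(ze^{1-z})^a$.*
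2. *Suppose each $X_k$ lies in an interval of length $c_k$. Then $\mathbb P\big[X-\mu>\tau(\sum_kc_k^2)^{1/2}\big]\le e^{-2\tau^2}$ for $\tau>0$.*

**Lemma 2.2.2** ([Ver18]: Sections 4.2 and 4.4). *There is a set $\mathcal N$ of at most $5^n$ unit vectors such that $\|\mathbf g\|_2\le2\max_{\mathbf v\in\mathcal N}\langle\mathbf v,\mathbf g\rangle$ for all $\mathbf g\in\mathbb R^n$.*

## 2.3 Erdős-Rényi Random Graphs

**Theorem 2.3.1** (Cheeger's inequality; see [Moh89]). *If $H$ has maximum degree at most $\Delta$, and at least $h|S|$ edges leave every set $S$ with $|S|\le n/2$, then $\lambda(H)\ge h^2/(2\Delta)$.*

For the rest of the paper, put

$$d=np,\qquad D=\frac{\log n}{\log d}.$$

We always assume $d\ge k_1\log n$ for a large absolute constant $k_1$. This makes both $d$ and $n\ge d$ as large as we need, and gives $D\ge1$.

**Proposition 2.3.2.** *With probability $1-O(n^{-3})$, all degrees of $G^*\sim\mathcal G(n,p)$ lie in $[0.95d,\,2d]$, and every spanning subgraph $H\subseteq G^*$ of minimum degree at least $0.9d$ satisfies*

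$$\lambda(H)\ge d/400,\qquad\operatorname{diam}(H)\le4D .$$

*Proof.* The degree bounds follow from the Chernoff bound. Call a pair of vertex sets $\emptyset\ne S\subseteq U$ *small* if $|U|\le\min\{n/2,\ d|S|/200\}$. Let $e(S,U)$ count the ordered pairs in $S\times U$ that are adjacent in $G^*$. We claim that every small pair has $e(S,U)\le0.8d|S|$.

Fix the sizes $|S|=s$ and $|U|=\theta n$, so that $\theta\le1/2$. The variable $e(S,U)/2$ is a sum of independent $[0,1]$ variables, and its mean is at most $\theta ds/2$. With $z=5\theta/4$, the Chernoff bound gives

$$\mathbb P[e(S,U)\ge0.8ds]\le(ze^{1-z})^{0.4ds}\le\theta^{ds/25}.$$

The last step holds because $\theta^{-1/10}ze^{1-z}$ increases on $(0,1/2]$ and is less than $1$ at $\theta=1/2$. The number of small pairs of these sizes is at most

$$2^{|U|}\binom n{|U|}\le(2e/\theta)^{|U|}\le\theta^{-4|U|}\le\theta^{-ds/50}.$$

Summing over the sizes, the claim fails with probability at most $n^22^{-d/50}=O(n^{-3})$.

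So for every small pair, at least $0.1d|S|$ edges of $H$ go from $S$ to the complement of $U$. Taking $U=S$ in this statement, Theorem 2.3.1 gives $\lambda(H)\ge d/400$.

Next let $U$ consist of $S$ and its neighbors in $H$. This pair cannot be small, so $|U|>\min\{n/2,\ d^{3/4}|S|\}$, as $d$ is large. Hence every ball of radius $\lceil4D/3\rceil\le2D$ in $H$ has more than $n/2$ vertices, and any two such balls meet. □

# 3 The Dynamic Adversarial BTL Model

## 3.1 Problem Setup

**Preference Scores.** At each time $t'\in\mathcal T=\{1,\dots,T\}$ the items have positive weights $\mathbf w^*(t')$. The probabilities $y^*_{ij}(t')=w_j^*(t')/(w_i^*(t')+w_j^*(t'))$ are $M$-Lipschitz in $t'$. Fix a time $t$ and an integer $\delta\ge0$. The *window* is the set of $t'\in\mathcal T$ with $|t'-t|\le\delta$. Write

$$\boldsymbol\pi=\frac{\mathbf w^*(t)}{\|\mathbf w^*(t)\|_1},\qquad b=\frac{\pi_{\max}}{\pi_{\min}},\qquad y_{ij}^*=y^*_{ij}(t)=\frac{\pi_j}{\pi_i+\pi_j}.$$

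**Comparison Graphs.** There is a truthful graph $([n],E^*_{t'})$ at each time. We assume only that their union $G^*=([n],E^*)$ over the window has law $\mathcal G(n,p)$. This covers the positively correlated graphs of [Oik22], in which different pairs evolve independently under the same rule.

**Pairwise Comparisons.** Each pair $ij\in E_{t'}^*$ is compared $L$ times at time $t'$, and $j$ wins each comparison with probability $y^*_{ij}(t')$. Given the graphs, all outcomes are independent. For $ij\in E^*$, let $Z_{ij}=-Z_{ji}$ be the truthful fraction of wins of $j$ over $i$ in the window, minus its expectation given the graphs.

**Adversary.** The adversary sees the weights and all the truthful data. At time $t'$ it inserts, deletes or reweights a set $F_{t'}$ of pairs, subject to $|F_{t'}(u)|\le\gamma_{t'}|E_{t'}^*(u)|$ for every $u$. Put $F=\bigcup F_{t'}$ and $\gamma=\sum\gamma_{t'}$, both over the window. Then

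$$|F(u)|\le\gamma|E^*(u)|.\tag{3.1}$$

Let $G=([n],E)$ be the union of the reported graphs over the window. For $ij\in E$, let $y_{ij}=1-y_{ji}\in[0,1]$ be the average of the reported win fractions. We call the edges of $E\setminus F=E^*\setminus F$ *honest*. By the Lipschitz assumption,

$$|y_{ij}-y_{ij}^*-Z_{ij}|\le M\delta\qquad\text{for every honest edge }ij.\tag{3.2}$$

**Goal.** Estimate $\boldsymbol\pi$ from $G$ and the weights $y_{ij}$.

We abbreviate

$$\sigma=\sqrt{\frac{\log n}{L}},\quad\ell_{n,p}=4(4+D)(1+b),\quad\varepsilon_L=(1+b)\sigma,\quad\varepsilon_*=(1+b)(\sigma+M\delta).$$

## 3.2 Dynamic Adversarial Spectral Ranking Algorithm

Let $\phi(a)=2a/(1+a)$. A simple cycle $(v_0,\dots,v_l=v_0)$ of $G$ is *$\varepsilon$-consistent* if both of its orientations satisfy

$$\prod_{k=1}^ly_{v_{k-1}v_k}\ge\big(1-l\phi(\varepsilon)\big)\prod_{k=1}^ly_{v_kv_{k-1}}.\tag{3.3}$$

For $(2l-1)\varepsilon<1$, this is Definition 5.2.1 of [Oik22] with the denominators cleared. For longer cycles, where the upper limit in that definition is no longer a positive number, (3.3) holds trivially.

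The program $\mathrm{LP}(\varepsilon)$ minimizes $\sum_ex(e)$ over $\mathbf x\in[0,1]^E$, subject to

$$\sum_{e\in W}x(e)\ge1\ \text{ for each cycle }W\text{ that is not }\varepsilon\text{-consistent},$$

$$\sum_{e\in E(u)}x(e)\le\gamma|E(u)|\ \text{ for each vertex }u.$$

> **Algorithm 1** (with tolerance $\varepsilon$).
>
> **Input:** The graph $G$ and the weights $y_{ij}$.
> **Output:** An estimate $\widetilde{\boldsymbol\pi}$ of $\boldsymbol\pi$.
>
> 1. Find a solution $\mathbf x$ of $\mathrm{LP}(\varepsilon)$.
> 2. Form $\widetilde G=([n],\widetilde E)$ with $\widetilde E=\{e\in E:x(e)<1/(5D)\}$.
> 3. Return the stationary distribution of the comparison chain on $\widetilde G$.

Algorithm 5 of [Oik22] is the case $\varepsilon=\varepsilon_L$.

## 3.3 Previous Work

The result to be reproved is the following.

**Theorem 3.3.1** ([Oik22]: Theorem 6.3.2). *There are positive constants $k_1,k_2,c_1,c_2,c_3,C_1,C_2,C_3$ with the following property. Let $\delta\ge1$, $p\ge k_1\frac{\log n}n$ and $\gamma\le k_2\frac{\log(np)}{\log n}$, and assume*

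$$c_1\sqrt{\frac{\delta\log n}{(1-\gamma)Lnp}}+c_2\ell_{n,p}\frac\gamma{1-\gamma}\sqrt{\frac{n^2\log n}L}+c_3Mn\delta\le b^{-7/2}.\tag{3.4}$$

*Then, with probability $1-1/\mathrm{poly}(n)$, any output of Algorithm 1 with tolerance $\varepsilon_L$ satisfies*

$$\frac{\|\widetilde{\boldsymbol\pi}-\boldsymbol\pi\|_2}{\|\boldsymbol\pi\|_2}\le C_1\sqrt{\frac{b^9\delta}{(1-\gamma)Lnp}}+C_2\ell_{n,p}\frac\gamma{1-\gamma}\sqrt{\frac{n^2\log n}L}+C_3Mnb^{7/2}\delta.\tag{3.5}$$

The argument in [Oik22] splits the error of the transition matrix into three matrices. It uses the matrix Bernstein and Hanson-Wright inequalities, a comparison theorem for Markov chains, and the perturbation theorem of [Che+19]. It also quotes Lemmas 2 and 7 of [Aga+20] for the accuracy of the surviving edges and the spectral gap of $\widetilde G$. We use none of these results.

**Remark 3.3.2.** The words "any output" are needed, since $\mathrm{LP}(\varepsilon_L)$ can be infeasible when $M>0$. Take complete graphs, $T=2$, $t=\delta=1$ and $\gamma=0$, with $\mathbf w^*(1)=(1,\dots,1)$ and $\mathbf w^*(2)=(1,z,z^2,1,\dots,1)$. Condition (3.4) holds when $z>1$ is close to $1$ and $L$ is large.

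As $L\to\infty$, the odds $y_{12}/y_{21}$ and $y_{23}/y_{32}$ tend to $\psi(z)=(1+3z)/(3+z)$, while $y_{13}/y_{31}$ tends to $\psi(z^2)$. But

$$\psi(z)^2-\psi(z^2)=\frac{6(z-1)^3(z+1)}{(3+z)^2(3+z^2)}\ne0.$$

Since $\varepsilon_L\to0$, the triangle $123$ becomes inconsistent, whereas $\gamma=0$ forces $\mathbf x=0$.

## 3.4 Main Result

**Theorem 3.4.1.** *There are absolute constants $k_1,k_2,c,C>0$ with the following property. Let $p\ge k_1\frac{\log n}n$ and $\gamma\le k_2\frac{\log(np)}{\log n}$. Put $\beta=\gamma\ell_{n,p}\sigma+bM\delta$ and assume*

$$\sqrt{\frac{\log n}{Lnp}}+\beta\le\frac c{b^2}.\tag{3.6}$$

*Then, with probability $1-O(n^{-3})$, the following hold for every choice of the adversary.*

1. *$\mathrm{LP}(\varepsilon)$ is feasible for all $\varepsilon\ge\varepsilon_*$.*
2. *For all $0\le\varepsilon\le2\varepsilon_*$ and every feasible point of $\mathrm{LP}(\varepsilon)$, the chain on $\widetilde G$ has a unique stationary distribution, and*

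$$\frac{\|\widetilde{\boldsymbol\pi}-\boldsymbol\pi\|_2}{\|\boldsymbol\pi\|_2}\le C\left(\frac{b^{5/2}}{\sqrt{Lnp}}+b^{3/2}\gamma\ell_{n,p}\sqrt{\frac{\log n}L}+b^{5/2}M\delta\right).\tag{3.7}$$

**Remark 3.4.2.** If $M=0$, then $\varepsilon_L=\varepsilon_*$, so the original algorithm has an output. In general, start at $\varepsilon_L$ and double the tolerance until the LP is feasible. This agrees with the original algorithm whenever the latter has an output. On the event of the theorem it stops at some $\varepsilon\le2\varepsilon_*$, so (3.7) holds without knowledge of $M$.

Take $k_2=1/440$. Condition on the truthful graphs, and assume the conclusions of Proposition 2.3.2. The first lemma contains all the remaining probability. It concerns only the truthful data, so the adversary and the LP may depend on the outcomes in any way.

**Lemma 3.4.3.** *Let $g_i=\sum_{j:\,ij\in E^*}(\pi_i+\pi_j)Z_{ij}$. With probability $1-O(n^{-3})$:*

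1. *$|Z_e|\le2\sigma$ on every edge of $G^*$, and the average of $|Z_e|$ on every cycle of $G^*$ is at most $\sigma$.*
2. *$\|\mathbf g\|_\infty\le8\pi_{\max}\sqrt{d\log n/L}$ and $\|\mathbf g\|_2\le8\pi_{\max}\sqrt{dn/L}$.*

*Proof.* Orient the edges arbitrarily. Each $Z_e$ is an average of at least $L$ centered Bernoulli variables. For any coefficient vector $\mathbf a$, Hoeffding's inequality therefore gives

$$\mathbb P\Big[\sum_ea_eZ_e>\tau\|\mathbf a\|_2/\sqrt L\Big]\le e^{-2\tau^2}.\tag{3.8}$$

A given edge violates part 1 with probability at most $2n^{-8}$. For a cycle of length $l$, take coefficients $\pm1$ on its edges and $\tau=\sqrt{l\log n}$. There are at most $(2n)^l$ such signed cycles, so the failure probability over all cycles is at most $\sum_{l\ge3}(2n)^ln^{-2l}=O(n^{-3})$.

For a unit vector $\mathbf v$ we have

$$\langle\mathbf v,\mathbf g\rangle=\sum_{ij\in E^*}(v_i-v_j)(\pi_i+\pi_j)Z_{ij}.$$

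The degrees are at most $2d$, so these coefficients have norm at most $4\pi_{\max}\sqrt d$. Part 2 follows from (3.8), applied to the $2n$ signed coordinate vectors with $\tau=2\sqrt{\log n}$ and to the vectors of Lemma 2.2.2 with $\tau=\sqrt n$. The failure probability is at most $2n^{-7}+(5/e^2)^n$. □

Assume these conclusions from now on. For $ij\in E$, put $q_{ij}=\pi_iy_{ij}$, so that

$$q_{ij}-q_{ji}=(\pi_i+\pi_j)(y_{ij}-y_{ij}^*).\tag{3.9}$$

For an oriented path or cycle $W$, let $q(W)$ be the product of the $q_{ij}$ along $W$, and let $W^{-1}$ be its reverse. The two orientations of a cycle contain the same factors $\pi_i$. Hence (3.3) is equivalent to

$$q(W)\ge\big(1-l\phi(\varepsilon)\big)\,q(W^{-1}).\tag{3.10}$$

**Lemma 3.4.4.** *Let $W$ be a path or cycle of length $l$ in $G$. If the average of $a_e=(1+b)|y_e-y_e^*|$ over its edges is at most $\varepsilon$, then (3.10) holds.*

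*Proof.* On an edge $e=ij$ we have $y^*_{ij},y_{ji}^*\ge1/(1+b)$. So both $q_{ij}$ and $q_{ji}$ lie between $1-a_e$ and $1+a_e$ times the common value $\pi_iy^*_{ij}=\pi_jy_{ji}^*$. Thus $q_{ij}\ge\max\{0,1-\phi(a_e)\}\,q_{ji}$. Multiplying along $W$ gives $q(W)\ge(1-\sum_e\phi(a_e))\,q(W^{-1})$. Finally, $\sum_e\phi(a_e)\le l\phi(\varepsilon)$ because $\phi$ is concave and increasing. □

Now fix a feasible point $\mathbf x$ of $\mathrm{LP}(\varepsilon)$ with $\varepsilon\le2\varepsilon_*$. Let $B=F\cup(E\setminus\widetilde E)$ be the set of pairs that were altered or pruned. Let $H$ be the graph of honest surviving edges. Its edge set is $E^*\setminus B=\widetilde E\setminus F$.

**Lemma 3.4.5.** *We have $|B(u)|\le22\gamma Dd$ for every $u$, and $\lambda(\widetilde G)\ge d/400$. Every edge $ij\in\widetilde E$ satisfies $|y_{ij}-y_{ij}^*|\le40D\varepsilon_*$.*

*Proof.* By (3.1), $|F(u)|\le2\gamma d$ and $|E(u)|\le4d$. Pruned edges have $x(e)\ge1/(5D)$, so the LP constraint at $u$ allows at most $20\gamma Dd$ of them. Hence $|B(u)|\le22\gamma Dd\le0.05d$, and $H$ has minimum degree at least $0.9d$. Proposition 2.3.2 gives $\lambda(\widetilde G)\ge\lambda(H)\ge d/400$ and $\operatorname{diam}(H)\le4D$.

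Put $\theta=20D\varepsilon_*$. We must show $|y_{ij}-y_{ij}^*|\le2\theta$, so we may assume $\theta<1/2$. By (3.2) and Lemma 3.4.3, every edge of $H$ has $a_e\le2\varepsilon_*<1$. This proves the claim on $H$, and shows that $q$ is positive there.

For any other $ij\in\widetilde E$, let $W$ be a shortest path from $i$ to $j$ in $H$. Together with $ij$ it forms a cycle of at most $5D$ edges, each with $x(e)<1/(5D)$. Their sum is below $1$, so the cycle is $\varepsilon$-consistent. Note that $5D\phi(2\varepsilon_*)\le\theta$. Applying (3.10) to the cycle and then Lemma 3.4.4 to $W$, we get

$$q_{ij}\,q(W^{-1})\ge(1-\theta)\,q_{ji}\,q(W)\ge(1-\theta)^2q_{ji}\,q(W^{-1}).$$

So $q_{ji}-q_{ij}\le2\theta q_{ji}\le2\theta\pi_j$. The same holds with $i$ and $j$ exchanged, and (3.9) gives the claim. □

*Proof of Theorem 3.4.1.* **Part 1.** Let $\varepsilon\ge\varepsilon_*$. By (3.2) and Lemmas 3.4.3 and 3.4.4, every cycle of honest edges is $\varepsilon$-consistent. So the indicator of $E\cap F$ satisfies the cycle constraints. For the constraint at $u$, put $m=|F(u)\setminus E(u)|$. Then $|E(u)|\ge|E^*(u)|-m$, and (3.1) gives

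$$|E(u)\cap F(u)|\le\gamma|E^*(u)|-m\le\gamma|E(u)|.$$

**Part 2.** Let $\mathbf r$ be the residual of $\boldsymbol\pi$ on $\widetilde G$. We compare it with the truthful noise $\mathbf g$. By (3.9),

$$|r_i-g_i|\le\sum_j(\pi_i+\pi_j)A_{ij},\qquad A_{ij}=\big|\mathbb 1_{ij\in\widetilde E}\,(y_{ij}-y_{ij}^*)-\mathbb 1_{ij\in E^*}\,Z_{ij}\big|.$$

The matrix $\mathbf A$ is symmetric and vanishes outside the three sets below. The bounds come from (3.2), Lemma 3.4.5 and $|Z_{ij}|\le2\sigma\le\varepsilon_*$.

| Pairs | Number at each vertex, at most | $A_{ij}$, at most |
|---|---|---|
| $\widetilde E\setminus F$ | $2d$ | $M\delta$ |
| $\widetilde E\cap F$ | $2\gamma d$ | $41D\varepsilon_*$ |
| $B\setminus\widetilde E$ | $22\gamma Dd$ | $\varepsilon_*$ |

Since $4D(1+b)\le\ell_{n,p}$ and $\gamma D\le1/440$, every row sum of $\mathbf A$ is at most

$$d\,(2M\delta+104\gamma D\varepsilon_*)\le26d\beta.$$

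By symmetry, its spectral norm is also at most $26d\beta$. From $|r_i-g_i|\le26d\beta\,\pi_i+(\mathbf A\boldsymbol\pi)_i$ we get

$$\|\mathbf r-\mathbf g\|_\infty\le52d\beta\,\pi_{\max},\qquad\|\mathbf r-\mathbf g\|_2\le52d\beta\,\|\boldsymbol\pi\|_2.$$

Add the bounds of Lemma 3.4.3, and use $\pi_{\max}\le b\pi_i$ and $\sqrt n\,\pi_{\max}\le b\|\boldsymbol\pi\|_2$:

$$\frac{|r_i|}{\pi_i}\le bd\left(8\sqrt{\frac{\log n}{Ld}}+52\beta\right),\qquad\frac{\|\mathbf r\|_2}{\|\boldsymbol\pi\|_2}\le d\left(\frac{8b}{\sqrt{Ld}}+52\beta\right).$$

Take $\lambda=d/400$ and $c=1/41600$. By (3.6), the first bound is at most $\lambda/(2b)$. Proposition 2.1.1 then turns the second bound into (3.7). □

*Proof of Theorem 3.3.1.* Take $c_1=c_2=c_3=1/c$. The left side of (3.6) is at most $cb$ times the left side of (3.4), so (3.6) holds. Since $\varepsilon_L\le\varepsilon_*$, any output satisfies (3.7).

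Up to the factor $C$, the first and third terms of (3.7) are at most the corresponding terms of (3.5). So is the second if $b^{3/2}\le n$. Otherwise $\sqrt{np\log n}\le n<b^{3/2}$. Since $\gamma\ell_{n,p}\le40\gamma Db\le b$, the second term is then at most $b^4/\sqrt{Lnp}$, which the first term of (3.5) absorbs. □

### Acknowledgements

The LP, and the idea of checking a surviving edge against a short honest path, are due to [Aga+20]. Bounding the error through the residual follows [Che+19], and averaging over a window follows [KT21]. Proposition 2.1.1 builds on the classical fact that the Dirichlet form of a nonreversible chain depends only on its symmetrization; see [Fil91]. The union bound in Proposition 2.3.2 is of a kind that is standard in the study of local resilience ([SV08]).

# 4 Conclusion

## 4.1 Summary

Because $y_{ij}+y_{ji}=1$, neither noise nor false weights can make the left side of (2.2) degenerate. It is therefore enough to bound one residual vector. That vector is the truthful noise plus a remainder, which is controlled by counting altered and pruned edges at each vertex.

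## 4.2 Future Work

Rounding the LP can discard a fraction of order $\gamma D$ of the edges at a vertex, which is why we need $\gamma\le k_2/D$. The question in [Oik22] of tolerating a constant corruption rate on sparse graphs is not addressed here.

# Bibliography

[Aga+20] A. Agarwal, S. Agarwal, S. Khanna, and P. Patil. "Rank aggregation from pairwise comparisons in the presence of adversarial corruptions". In: *ICML*, PMLR 119 (2020), pp. 85–95.

[BT52] R. A. Bradley and M. E. Terry. "Rank analysis of incomplete block designs: I. The method of paired comparisons". In: *Biometrika* 39 (1952), pp. 324–345.

[Che+19] Y. Chen, J. Fan, C. Ma, and K. Wang. "Spectral method and regularized MLE are both optimal for top-K ranking". In: *Annals of Statistics* 47.4 (2019), pp. 2204–2235.

[Fil91] J. A. Fill. "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process". In: *Annals of Applied Probability* 1.1 (1991), pp. 62–87.

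[Hoe63] W. Hoeffding. "Probability inequalities for sums of bounded random variables". In: *Journal of the American Statistical Association* 58 (1963), pp. 13–30.

[KT21] E. Karlé and H. Tyagi. "Dynamic ranking with the BTL model: A nearest neighbor based Rank Centrality method". arXiv:2109.13743 (2021).

[LMS26] D. Lee, A. Makur, and J. Singh. "Entrywise error bounds for spectral ranking with semi-random adversaries". arXiv:2605.23854 (2026).

[Luc59] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[Moh89] B. Mohar. "Isoperimetric numbers of graphs". In: *Journal of Combinatorial Theory, Series B* 47.3 (1989), pp. 274–291.

[NOS17] S. Negahban, S. Oh, and D. Shah. "Rank Centrality: Ranking from pairwise comparisons". In: *Operations Research* 65.1 (2017), pp. 266–287.

[Oik22] D. Oikonomou. *Αποδοτικοί Αλγόριθμοι Εκμάθησης Χρονικά Μεταβαλλόμενων Κατανομών Κατάταξης* (Efficient Algorithms for Learning Time-Varying Ranking Distributions). Master's thesis. National Technical University of Athens, 2022.

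[SV08] B. Sudakov and V. Vu. "Local resilience of graphs". In: *Random Structures & Algorithms* 33.4 (2008), pp. 409–433.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YM26] Y. Yang and C. Ma. "Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs". arXiv:2610.09030 (2026).
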